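# Optimal Estimation of Density Derivatives for Size-Biased Data with an Unknown Staircase Bias

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Geng, and Jin studied the $L^p$ estimation of a density derivative $f^{(d)}$ from size-biased data with a known bias function $g$. We ask what the same single sample reveals when $g$ is unknown but changes only by jumps. Let $f$ and $g$ be bounded above and away from zero on $[0,1]$, and let $f$ lie in a ball of $B^{\sigma}_{r,q}$ with $\sigma=s+d$, $d\ge1$, $s>1/r$. Let the jumps $z_i$ of $\ln g$, possibly infinitely many, satisfy $\sum|z_i|^\tau\le K$ for fixed $K$ and $0<\tau<1$. With $\beta=(1-\tau)/(2+\tau)$, the minimax risk has order
$$n^{-\frac{s}{2\sigma+1}}+(n\ln n)^{-\frac{\beta(s-1/r+1/p)}{\sigma-1/r+\beta}}+(n\ln n)^{-\frac{\beta s}{\sigma-1}},$$
except for at most one value of $p$, where our bounds differ by $(\ln n)^{1/p}$. Away from that value, the first term, which is the known-bias rate in the dense zone, dominates exactly when $\tau$ is at most an explicit threshold. For the density itself ($d=0$, $s>1+1/r$) we also find the exact rate, which is always polynomially slower than with a known bias. The results extend to a polynomially growing $K$ and, up to logarithms, to nondecreasing $g$.

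## 1. Introduction

The theory of density estimation over Besov spaces goes back to Donoho et al. [1], who treated direct samples. Derivatives of a density have their own interest, since their sign changes locate its bumps.

Often the chance of recording a value depends on its size. One then observes i.i.d. variables $Y_1,\dots,Y_n$ with density
$$f_Y(y)=\frac{g(y)f(y)}{\mu},\qquad \mu=\int gf,\tag{1}$$
where $f$ is the density of interest and $g$ is the bias function.

For known $g$, Vardi [2] studied maximum likelihood, Jones [3] kernel estimators, and Efromovich [4] sharp $L^2$ constants. Chesneau [5] and Ramírez and Vidakovic [6] used wavelets. Wang, Geng, and Jin [7] turned to $f^{(d)}\in B^s_{r,q}$. Write
$$\sigma=s+d,\qquad \sigma'=\sigma-1/r,\qquad s'=s-1/r+1/p.$$
They obtained the lower bound $\max\{n^{-s/(2\sigma+1)},(\ln n/n)^{s'/(2\sigma'+1)}\}$ for the $L^p$ risk, and estimators attaining it, up to a logarithm in part of the range.

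Two features of [7] suggest our question. Its authors observe that $g$ must in general be learned from further experiments. Their proofs also use no smoothness of $g$. So $g$ may be a staircase, as when selection goes by size classes or legal limits, and each step can create a false bump. *Can the roughness of $g$ replace the further experiments?* For a staircase, $(\ln f_Y)'=(\ln f)'$ almost everywhere, so a smooth positive $f$ is identifiable. But the steps may be too numerous and too small to locate, and together they can imitate a slope.

Earlier work on an unknown bias uses other information. Lloyd and Jones [8] have two overlapping samples, and Sun and Woodroofe [9] have a parametric density. Step functions are standard models of publication bias, where the distribution of the estimates has additional structure [10, 11]. Pein [12] gives a method for separating a smooth function from a step function in regression. We know of no published minimax rate for the smooth factor in (1) under an unknown staircase bias.

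We measure a staircase by the $\ell^\tau$ size of its jumps, $\sum|z_i|^\tau\le K$. We allow $0\le\tau<1$ and $K=K_0n^\eta$, with $0\le\eta<(1-\tau)/3$ and $\tau+\eta>0$. Put
$$\beta=\frac{1-\tau}{2+\tau},\qquad \kappa=\frac{K^{1+\beta}}{(n\ln n)^{\beta}},$$
$$\psi_n=\begin{cases}n^{-\frac{s}{2\sigma+1}}+\kappa^{\frac{s'}{\sigma'+\beta}}+\kappa^{\frac{s}{\sigma-1}},& d\ge1,\ s>1/r,\\[1mm] \kappa^{\frac{\sigma'}{\sigma'+\beta}},& d=0,\ s>1+1/r.\end{cases}\tag{2}$$
For $f$ and $g$ bounded above and away from zero on $[0,1]$, we prove that $\psi_n$ is the minimax rate for $1\le p\le\infty$. The only exception is the case
$$d\ge2,\qquad \frac{\sigma-1}{p}=s(1+\beta)+\frac{d-1}{r},\tag{3}$$
where our upper bound has an extra factor $(\ln n)^{1/p}$. The second term of $\psi_n$ comes from jumps crowded into one short interval, and the third from jumps spread over $[0,1]$.

Several tools are borrowed. Logarithmic gains from characteristic functions occur in Jacod and Reiss [13], for volatility in the presence of jumps, and in Kotekal and Gao [14], for a Gaussian location under mean shifts. Our test function is of the kind used by Jin [15] and by Carpentier and Verzelen [16]. The lower bound combines moment matching [17] with Lindeberg's replacement method. Scales are selected by intersecting confidence intervals [18, 19].

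Section 2 describes the function classes. Section 3 constructs a local estimator, and Section 4 proves the lower bound. Section 5 builds the global estimator and derives the consequences.

## 2. Besov Spaces and Staircase Biases

Let $1\le p,q,r\le\infty$, and let $d,s,\tau,K$ be as in the introduction. In particular $\sigma'>1$. The space $B^\sigma_{r,q}[0,1]$ consists of restrictions of functions in $B^\sigma_{r,q}(\mathbb R)$.

**Definition 1.** Fix $0<c_0<1$, $L>\|1\|_{B^\sigma_{r,q}[0,1]}$ and $0<g_1<g_2$. Let $\mathcal F$ be the set of densities on $[0,1]$ with $f\ge c_0$ and $\|f\|_{B^\sigma_{r,q}[0,1]}\le L$.

A *staircase* is a function $\gamma=\gamma(0)+\sum_i z_i1_{[x_i,1]}$ with distinct $x_i\in(0,1]$ and nonzero summable $z_i$. Put $V_\tau(\gamma)=\sum_i|z_i|^\tau$, so that $V_0$ counts jumps. Let $\mathcal G$ be the set of $g$ with $g_1\le g\le g_2$ such that $\ln g$ is a staircase and $V_\tau(\ln g)\le K$. The minimax risk is
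$$R_n=\inf_{\hat f}\ \sup_{f\in\mathcal F,\,g\in\mathcal G}E\|\hat f-f^{(d)}\|_p .$$

*Note 1.* We write $u=\ln f$ and $\gamma=\ln g$. Constants, including those in $\lesssim$ and $\asymp$, depend only on the fixed parameters, and $n$ is large. We fix an integer $D>\sigma$. The functional $V_\tau$ is subadditive.

**Lemma 2** (see [20], [21, Theorem 2.87]).

(i) *$B^\sigma_{r,q}$ embeds in $C^i$ for $i<\sigma'$.*

(ii) *For sufficiently regular compactly supported wavelets, the level-$j$ coefficients of $v$ have $\ell^r$ norm $\lesssim2^{-j(\sigma'+1/2)}\|v\|_{B^\sigma_{r,q}}$.*

(iii) *If $\Theta$ is smooth and $\Theta(0)=0$, then $\|\Theta(v)\|_{B^\sigma_{r,q}}\le C(\Theta,\|v\|_\infty)\|v\|_{B^\sigma_{r,q}}$.*

Thus the functions $u=\ln f$ are bounded in $B^\sigma_{r,q}$. There are constants $C_0,c_1,C_1$ with $\|u^{(i)}\|_\infty\le C_0-1$ for $i\le d\vee1$, and $c_1\le f_Y\le C_1$.

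**Lemma 3.** *Cut $[0,1]$ into intervals $I$ of length $H$. For $f\in\mathcal F$ there are polynomials $Q_I$ of degree at most $D$ such that*
$$b_I=\max_{1\le i\le d\vee1}H^i\|u^{(i)}-Q_I^{(i)}\|_{L^\infty(I)}$$
*satisfies $\|(b_I)\|_{\ell^r}\lesssim H^{\sigma'}$.*

*Proof.* Write $u=\sum_ju_j$ by wavelet levels. By Lemma 2(ii), for $i\le D+1$ the sequence $(\|u_j^{(i)}\|_{L^\infty(I)})_I$ has $\ell^r$ norm $\lesssim2^{-j(\sigma'-i)}\max\{1,(2^jH)^{-1/r}\}$. Let $Q_I$ be a Taylor polynomial of $\sum_{2^jH<1}u_j$ at a point of $I$. Then
$$\|(b_I)\|_{\ell^r}\lesssim H^{\sigma'}\Big(\sum_{2^jH<1}(2^jH)^{D+1-\sigma}+\sum_{2^jH\ge1}(2^jH)^{(d\vee1)-\sigma'}\Big)\lesssim H^{\sigma'}.\qquad\square$$

Both bounds use the same scales. For $\nu\ge1$ and $H>0$ put
$$a=a(\nu,H)=\nu^{-1/r}H^{\sigma'},\qquad k=k(\nu,H)=(K\nu^{-1}a^{-\tau})^{1/(1-\tau)}.\tag{4}$$
The Besov ball accommodates $\nu$ bumps of width $H$ and height $a$. The class $\mathcal G$ accommodates $k$ jumps of size $a/k$ for each bump.

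The equations $nHa^2=1$ and $nHa^2=k^3/\mathcal L$ have the respective solutions
$$H'_\nu=\Big(\frac{\nu^{2/r}}{n}\Big)^{\frac1{2\sigma'+1}},\qquad H(\nu,\mathcal L)=\Big(\frac{\nu^{1/r-1-\beta}K^{1+\beta}}{(n\mathcal L)^\beta}\Big)^{\frac1{\sigma'+\beta}}.$$
Define
$$\bar k_\nu=k(\nu,H(\nu,1)),\qquad \mathcal L_\nu=\ln(e+\bar k_\nu),\qquad H''_\nu=H(\nu,\mathcal L_\nu).$$
Let $N=n^{1/(2\sigma+1)}$, and let $\nu_0$ be the largest power of $2$ not exceeding $\min\{N,\kappa^{-1/(\sigma-1)}\}$.

**Lemma 4.** *There is $c>0$ such that the following hold for $1\le\nu\le\nu_0$.*

(i) *$\nu_0\ge n^c$, $\bar k_1\ge n^c$, $H'_\nu\vee H''_\nu\le n^{-c}$, and $n^cH'_1\le H''_1\asymp\kappa^{1/(\sigma'+\beta)}$.*

(ii) *$\mathcal L_\nu$ is nonincreasing, $\mathcal L_{2\nu}\asymp\mathcal L_\nu$, and $\ln n/\ln(e\nu)\lesssim\mathcal L_\nu\lesssim\ln n$.*

(iii) *$H'_{\nu_0}\vee H''_{\nu_0}\lesssim1/\nu_0$. Moreover, either $\nu_0\asymp N$, or else $\bar k_{\nu_0}\ge n^c$ and $H''_{\nu_0}\asymp1/\nu_0$.*

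*Proof.* Since $\eta<(1-\tau)/3=\beta/(1+\beta)$, the quantity $K^{1+\beta}n^{-\beta}$ is a constant times a negative power of $n$. Also
$$\bar k_\nu^3=\big(H(\nu,1)/H'_\nu\big)^{2\sigma'+1}=\bar k_1^3\nu^{-b}\quad\text{for some }b>0 .$$
The exponent of $n$ in $\bar k_1^3$ is
$$\frac{\sigma'(1-2\beta)+\eta(1+\beta)(2\sigma'+1)}{\sigma'+\beta},$$
which is positive because $\tau+\eta>0$. These facts and $H'_\nu\le H'_N=1/N$ give (i), (ii) and the bound on $H'_{\nu_0}$.

Next,
$$(\nu H''_\nu)^{\sigma'+\beta}=\nu^{\sigma-1}K^{1+\beta}(n\mathcal L_\nu)^{-\beta}.$$
Write $N^{\sigma-1}K^{1+\beta}n^{-\beta}\asymp n^\alpha$. If $\alpha\le0$, then $\nu_0\asymp N$ and $\nu_0H''_{\nu_0}\lesssim1$. If $\alpha>0$, then $\bar k_N$ is a positive power of $n$, up to a constant. In that case $\mathcal L_{\nu_0}\asymp\ln n$ and $\nu_0\asymp\kappa^{-1/(\sigma-1)}$, so $\nu_0H''_{\nu_0}\asymp1$. $\square$

In particular,
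$$\psi_n\asymp\nu_0^{-s}+(H_1'')^{s'}\quad(d\ge1),\qquad \psi_n\asymp(H''_1)^{\sigma'}\quad(d=0).\tag{5}$$

## 3. Local Estimator

In this section we estimate $u'$ on an interval without locating the jumps. We use the following classical inequalities.

**Lemma 5** (see [22, 23]).

(i) *(Remez) There is $c_D>0$ such that, for polynomials $P$ of degree at most $D$, the set $\{x\in I:|P(x)|<c_D\|P\|_{L^\infty(I)}\}$ has measure at most $|I|/20$.*

(ii) *(Markov) If $\deg P\le m$, then $\|P'\|_{L^\infty(I)}\le2m^2|I|^{-1}\|P\|_{L^\infty(I)}$.*

(iii) *If $X_i$ are i.i.d. with mean $0$ and variance $1$, the Wasserstein distance $W_1$ between the law of $m^{-1/2}\sum_{i\le m}X_i$ and $N(0,1)$ is at most $E|X_1|^3m^{-1/2}$.*

**Theorem 6.** *There are constants $c_*\le1\le C_*$ and $M_0$ with the following property. Let an interval $I\subset[0,1]$ be cut into $M\ge M_0$ cells of length $h\ge n^{-1/2}$. Let $t\ge1$ and $0<\delta\le h$ satisfy*
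$$nh\delta^2\ln(1+M/t)\ge1.\tag{6}$$
*There is a polynomial-valued estimator $\hat Q$, of degree at most $D$, for which*
$$P\big(\|\hat Q'-Q_0'\|_{L^\infty(I)}>C_*\delta/h\big)\le C_*e^{-t/C_*}+e^{-n^{1/3}}$$
*whenever $f\in\mathcal F$, $g\in\mathcal G$ and the following hold:*

(a) *$\gamma$ oscillates by more than $c_*\delta$ inside at most $M/100$ cells;*

(b) *$Q_0$ is a polynomial of degree at most $D$ with $\|u'-Q_0'\|_{L^\infty(I)}\le c_*\delta/h$.*

*Proof.* (i) *Cell statistics.* Let $J^-$ and $J^+$ be the outer thirds of a cell $J$, and let $m=\lfloor c_1nh/3\rfloor$. Extend the sample to an infinite sequence. Give the first $m$ observations in $J^-\cup J^+$ the signs $-1$ or $+1$ according to their side, and let $\bar\epsilon_J$ be the mean sign. These signs are independent, within and across cells.

By Chernoff's bound, all the observations used are among the first $n$ with probability at least $1-Me^{-m/4}\ge1-e^{-n^{1/3}}$. Otherwise we set $\hat Q=0$. It therefore suffices to work with the infinite sequence.

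For a bounded function $w$ put
$$\Gamma_J(w)=\ln\frac{\int_{J^+}e^w}{\int_{J^-}e^w},\qquad S_J(w)=\sqrt m\,\arcsin\tanh\frac{\Gamma_J(w)}2 .$$
Let $T_J=\sqrt m\arcsin\bar\epsilon_J$ and $\xi_J=T_J-S_J(u+\gamma)$. The signs have mean $\vartheta=\tanh(\Gamma_J(u+\gamma)/2)$, which is bounded away from $\pm1$. Hence, uniformly in $y\in[-1,1]$,
$$\arcsin y-\arcsin\vartheta=\frac{y-\vartheta}{\sqrt{1-\vartheta^2}}+O((y-\vartheta)^2).$$
Hoeffding's inequality and Lemma 5(iii) give, for every cell,
$$Ee^{\xi_J^2/C}\le2,\qquad W_1(\xi_J,N(0,1))\lesssim m^{-1/2}.\tag{7}$$

(ii) *Candidates.* Put $\Omega=\sqrt{c_1}/(4\delta\sqrt m)$. By (6), $4\Omega^2\le\ln(1+M/t)$, so
$$M/t\ge e^{4\Omega^2}-1\ge4\Omega^2e^{2\Omega^2}.\tag{8}$$
Consider the polynomials of degree at most $D$ that vanish at the left end of $I$, with the norm $\|Q'\|_{L^\infty(I)}$. Let $\mathcal Q$ be a maximal $c_*\delta/h$-separated subset of the ball of radius $C_0$. Choose $Q_1\in\mathcal Q$ with $\|Q_1'-Q_0'\|_{L^\infty(I)}\le c_*\delta/h$, and write
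$$\Delta_J(Q)=S_J(u+\gamma)-S_J(Q),\qquad y(Q)=\frac h\delta\|Q'-Q_1'\|_{L^\infty(I)}.$$

For $w_1,w_2\in C^1$, the mean value theorems give
$$\Gamma_J(w_1)-\Gamma_J(w_2)=h'(w_1-w_2)'(x)\quad\text{for some }x\in J,\ h'\in[h/3,h].$$
Also $|\Gamma_J(u+\gamma)-\Gamma_J(u)|$ is at most the oscillation of $\gamma$ inside $J$. The function $\arcsin\tanh(\cdot/2)$ is Lipschitz, and its derivative is bounded below on bounded sets. Therefore, for small $c_*$,
$$\Omega|\Delta_J(Q_1)|\le0.1\quad\text{on at least }0.99M\text{ cells}.\tag{9}$$
For $P=Q'-Q_1'$, the set in Lemma 5(i) consists of at most $D+1$ intervals. It meets at most $M/10$ cells if $M_0$ is large. So for some $c_2>0$ and every $Q\in\mathcal Q$,
$$\Omega|\Delta_J(Q)|\ge c_2y(Q)-0.1\quad\text{on at least }0.89M\text{ cells}.\tag{10}$$

(iii) *Two tests.* The residuals $X_J(Q)=T_J-S_J(Q)=\Delta_J(Q)+\xi_J$ are observable. Put
$$\chi(x)=\frac1\Omega\int_0^\Omega\big(1-e^{\omega^2/2}\cos\omega x\big)\,d\omega,\qquad R=C_2(1+1/\Omega).$$
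Accept $Q\in\mathcal Q$ if both

- $|X_J(Q)|\le R$ on at least $0.9M$ cells, and
- $M^{-1}\sum_J\chi(X_J(Q))\le1/4$.

Let $\hat Q$ be the first accepted candidate in a fixed order, or $0$ if there is none.

By (7), $\sum_J\xi_J^2\le C(M+t)$ with probability at least $1-e^{-t}$. Since $t/M\le1/(4\Omega^2)$, on this event $|\xi_J|\le R/2$ on at least $0.99M$ cells, provided that $C_2$ is large. By (9), $Q_1$ then passes the first test. By (10), every candidate passing it has $y(Q)\le C(1+\Omega)$. The latter condition defines a nonrandom set of at most $C(1+\Omega)^D$ candidates.

The function $\chi$ is Lipschitz with constant $\Omega e^{\Omega^2/2}$. As $M\le n^{1/2}$, this constant is $O(n^{1/16}\sqrt{\ln n})=o(\sqrt m)$. By (7),
$$E\chi(X_J(Q))=1-\frac{\sin(\Omega\Delta_J(Q))}{\Omega\Delta_J(Q)}+o(1),$$
and the main term lies in $[0,2]$. The mean of the second test statistic is thus at most $0.05$ for $Q_1$, and at least $0.7$ when $c_2y(Q)\ge5.1$.

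Its summands are independent and sub-Gaussian with parameter $C\Omega e^{\Omega^2/2}$. By (8), a deviation of $0.2$ has probability at most
$$2\exp\big(-cM\Omega^{-2}e^{-\Omega^2}\big)\le2\exp\big(-cte^{\Omega^2}\big).$$
A union bound over $C(1+\Omega)^D$ candidates gives $Ce^{-ct/2}$. Outside these events $Q_1$ is accepted, and every accepted $Q$ has $y(Q)<5.1/c_2$. $\square$

## 4. Lower Bound

We hide a smooth perturbation of $\ln f$ behind a random staircase. The random jumps come from a numerical differentiation formula.

**Lemma 7** (M. Riesz; see [24, Chapter X]). *If $T$ is a trigonometric polynomial of degree at most $m$ and $\theta_j=(2j-1)\pi/(2m)$, then*
$$T'(0)=\frac1{4m}\sum_{j=1-m}^{m}\frac{(-1)^{j+1}}{\sin^2(\theta_j/2)}\,T(\theta_j).$$

Let $\mathrm P_w$ denote the law of the Poisson process on $[0,1]$ with intensity $4ne^w$.

**Lemma 8.** *There is $c_\star\in(0,1]$ with the following property. Let an interval $I$ be cut into $M$ cells of length $h\ge n^{-1/2}$, and put $\delta=(nh\ln(eM))^{-1/2}$. Let $u\in C^1[0,1]$ satisfy $u'=0$ off $I$ and $|u'|\le c_\star\delta/h$. Then there are random step functions $\gamma^0,\gamma^1$ such that:*

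(i) *$\gamma^0$ and $u+\gamma^1$ vanish off $I$, and are bounded by $n^{-1/10}$ with probability $1-O(n^{-2})$;*

(ii) *$EV_\tau(\gamma^0)+EV_\tau(\gamma^1)\lesssim M\delta^\tau$;*

(iii) *the mixtures $E\mathrm P_{\gamma^0}$ and $E\mathrm P_{u+\gamma^1}$ are within $1/2$ in total variation.*

*Proof. Step 1: differentiating Poisson expectations.* Put
$$m=\lceil\ln(eM)\rceil,\qquad \Lambda_0=4enh,\qquad \Delta=e^{-2}\sqrt{m/\Lambda_0}.$$
Then $\Delta\asymp m\delta\lesssim n^{-1/4}\sqrt{\ln n}$. Applying Lemma 7 to $P(\Delta\sin\theta)$ gives
$$P'(0)=\sum_jw_jP(y_j)\quad(\deg P\le m),\qquad |w_j|\le\frac{m}{\Delta(2j-1)^2},\quad |y_j|\le\Delta\min\{1,|\theta_j|\}.$$
Let $\rho$ be the signed measure with masses $w_j$ at the points $\ln(1+y_j)$. Since $\tau<1$,
$$\|\rho\|\lesssim\delta^{-1},\qquad\int|z|^\tau\,d|\rho|\lesssim\delta^{\tau-1}.\tag{11}$$

For $\Lambda\le\Lambda_0$ and $\varphi:\{0,1,\dots\}\to[0,1]$, let $G(y)$ be the expectation of $\varphi$ under the Poisson law with mean $\Lambda(1+y)$. The function $G$ is entire, and
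$$|G(y)|\le e^{\Lambda(|1+y|-1-\operatorname{Re}y)}\le e^{\Lambda|y|^2/2}.$$
By Cauchy's estimate on $|y|=e^2\Delta$, its Taylor polynomial of degree $m$ approximates it within $e^{m/2}\sum_{j>m}e^{-2j}\le e^{-m}$ on $[-\Delta,\Delta]$. So $\Psi(z)=G(e^z-1)$ satisfies
$$\Big|\int(\Psi-\Psi(0))\,d\rho-\Psi'(0)\Big|\le e^{-m}\|\rho\|.\tag{12}$$

*Step 2: replacing one small jump.* For small real $\epsilon$, let $Z^0$ and $Z^1$ have laws $(\epsilon\rho)^+$ and $(\epsilon\rho)^-$, each completed to a probability by a mass at $0$. Then
$$E\Psi(Z^0)-E\Psi(Z^1)=\epsilon\int(\Psi-\Psi(0))\,d\rho .$$
Also $E\Psi(\epsilon+Z^1)-E\Psi(Z^1)=\epsilon\Psi'(0)+O_n(\epsilon^2)$, uniformly in $\varphi$ and $\Lambda$, where the constant may depend on $n$. By (12),
$$|E\Psi(Z^0)-E\Psi(\epsilon+Z^1)|\le|\epsilon|e^{-m}\|\rho\|+O_n(\epsilon^2).\tag{13}$$

*Step 3: the staircases.* Cut every cell into $\ell$ equal parts, with $\ell$ large depending on $n$. For each subdivision point $t_i$ interior to a cell, put $\epsilon_i=u(t_i)-u(t_i-h/\ell)$. Let $E_i$ be the half-open interval from $t_i$ to the right end of its cell.

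On each cell let $\bar u$ equal the value of $u$ at the left end, and let $\bar u=u$ off $I$. Then $\sum\epsilon_i1_{E_i}\to u-\bar u$ uniformly as $\ell\to\infty$. With independent variables $Z_i^0,Z_i^1$ built from $\epsilon_i$ as in Step 2, define
$$\gamma^0=\sum_iZ_i^01_{E_i},\qquad\gamma^1=-\bar u+\sum_iZ^1_i1_{E_i}.$$
In each cell $\sum|\epsilon_i|\le c_\star\delta$. The staircase $\bar u$ has at most $M$ jumps, each of size at most $\delta$. Thus (11) gives (ii).

For small $c_\star$, the expected number of nonzero $Z_i^0$ and $Z_i^1$ in a cell is at most $1$. This number exceeds $n^{1/10}$ with probability $O(e^{-n^{1/10}})$. Since $|Z_i^0|,|Z_i^1|\le2\Delta$, this gives (i).

*Step 4: replacing all the jumps.* Fix an event $\mathcal A$ and put
$$F(w)=\mathrm P_{\min(w,1)}(\mathcal A),\qquad W_j=\sum_{i\le j}(\epsilon_i+Z_i^1)1_{E_i}+\sum_{i>j}Z_i^01_{E_i}.$$
To compare $EF(W_{j-1})$ and $EF(W_j)$, condition on all variables with index other than $j$. Let $w$ be the sum of the corresponding terms.

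Suppose that at most $n^{1/10}$ of these variables in the cell of $t_j$ are nonzero. Then the truncation is inactive on $E_j$ for the relevant values of $z$. Under $\mathrm P_{\min(w+z1_{E_j},1)}$, the conditional law of the process given its number of points in $E_j$ does not depend on $z$. Hence $z\mapsto F(w+z1_{E_j})$ has the form $\Psi$, and (13) applies.

Otherwise, this function still takes values in $[0,1]$ and is $\Lambda_0$-Lipschitz. The conditional difference is then at most $|\epsilon_j|(\|\rho\|+\Lambda_0)$.

Summing over $j$ gives at most
$$c_\star M\delta\Big(e^{-m}\|\rho\|+Ce^{-n^{1/10}}(\|\rho\|+\Lambda_0)\Big)+O_n(1/\ell)\le Cc_\star+o(1).$$
Removing the truncation at the two ends costs $O(Me^{-n^{1/10}})$. Replacing $\sum\epsilon_i1_{E_i}$ by $u-\bar u$ costs arbitrarily little when $\ell$ is large. All bounds are uniform in $\mathcal A$, so a small $c_\star$ gives (iii). $\square$

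**Theorem 9.** *Under the assumptions of Section 2, $R_n\gtrsim\psi_n$.*

*Proof.* We put priors on $(u,\gamma)$ and observe $\mathrm P_{u+\gamma}$. If $|u+\gamma|\le1/2$, the process has at least $n$ points with probability $1-o(1)$. Drawing $n$ of them without replacement gives a sample from (1) with $f\propto e^u$ and $g=\sqrt{g_1g_2}\,e^\gamma$. Every estimator can thus be applied in the Poisson experiment.

(i) Let $d\ge1$. We use three choices of $(\nu,H)$:

- (a) $\nu=\lfloor N\rfloor$ and $H=1/\nu$;
- (b) $\nu=1$ and $H=H_1''$;
- (c) $\nu=\nu_0$ and $H=1/\nu_0$, when the second alternative of Lemma 4(iii) holds.

By (5), it suffices to show $R_n\gtrsim\nu^{1/p-1/r}H^{s'}$ in each case. Let $a,k$ be given by (4). Take disjoint intervals $I_j=[x_j,x_j+H)$, $j\le\nu$, and a nonzero smooth $\phi$ supported in $(0,1)$. Put
$$u_j(x)=c'a\,\phi\Big(\frac{x-x_j}H\Big),\qquad u_\omega=\sum_j\omega_ju_j,\qquad f_\omega=\frac{e^{u_\omega}}{\int e^{u_\omega}},\qquad\omega\in\{0,1\}^\nu.$$
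The $L^r$ modulus of smoothness of $u_\omega$ of order $D$ at $t$ is $\lesssim c'a(\nu H)^{1/r}\min\{1,t/H\}^D$. Hence $\|u_\omega\|_{B^\sigma_{r,q}}\lesssim c'$, and $f_\omega\in\mathcal F$ for small $c'$.

In case (a) take $\gamma^0_j=\gamma_j^1=0$. The squared Hellinger distance between $\mathrm P_0$ and $\mathrm P_{u_j}$ is $O(c'^2nHa^2)=O(c'^2)$. So the conclusions of Lemma 8(i) and (iii) hold for small $c'$.

In cases (b) and (c), Lemma 4 gives $k\ge n^c$ and $nHa^2\asymp k^3/\ln n$. Cut each $I_j$ into $M=\lceil\theta k\rceil$ cells, where $\theta$ is a small constant. Since $a\le H$, the cells have length $h\gtrsim(n\ln n)^{-1/3}$. In the notation of Lemma 8,
$$\delta\asymp\theta^{1/2}a/k,\qquad \nu M\delta^\tau\lesssim\theta K,\qquad\delta/h\asymp\theta^{3/2}a/H.\tag{14}$$
For $c'$ a small multiple of $\theta^{3/2}$, Lemma 8 provides $\gamma_j^0,\gamma_j^1$ for each $u_j$. We take them independent over $j$.

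Draw $\omega$ uniformly and put $\gamma=\sum_j\gamma_j^{\omega_j}$. For small $\theta$, Markov's inequality and (14) give $V_\tau(\gamma)\le K$ with probability at least $15/16$. Thus, with probability at least $7/8$, we have $g\in\mathcal G$ and the process has at least $n$ points.

The restrictions of the process to the $I_j$ are independent. By Lemma 8(iii), every guess of $\omega_j$ is wrong with probability at least $1/4$. Therefore, for any guess based on a sample from (1), the expected number $\mathcal E$ of wrong coordinates is at least $\nu/8$ for some $(f_\omega,g)\in\mathcal F\times\mathcal G$.

On $I_j$, the function $f_\omega^{(d)}$ vanishes if $\omega_j=0$. If $\omega_j=1$, the inequality
$$\|e^{u_j}-1\|_\infty\le H^{d-1/p}\|(e^{u_j})^{(d)}\|_p$$
shows that its $L^p(I_j)$ norm is at least some $\varepsilon\asymp c'aH^{1/p-d}$. Guess $\omega_j=1$ when $\|\hat f\|_{L^p(I_j)}>\varepsilon/2$. Then $\|\hat f-f_\omega^{(d)}\|_p\ge(\varepsilon/2)\nu^{1/p-1}\mathcal E$, and
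$$R_n\gtrsim c'\nu^{1/p}aH^{1/p-d}=c'\nu^{1/p-1/r}H^{s'}.$$

(ii) Let $d=0$. Use choice (b) with $x_1=1/2$, but let $\phi$ be a smooth function equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Since $u_1'$ is a bump of height $\asymp c'a/H$, we still have $\|u_1\|_{B^\sigma_{r,q}[0,1]}\lesssim c'$. Lemma 8 applies as before. The two densities are at $L^1$ distance $\gtrsim c'a$, so the same testing argument gives $R_n\gtrsim c'(H_1'')^{\sigma'}$. $\square$

Larger values are often more likely to be recorded. Knowing this does not change the polynomial exponents.

**Corollary 10.** *If $\mathcal G$ is restricted to nondecreasing functions, the minimax risk is $\gtrsim(\ln n)^{-10}\psi_n$.*

*Proof.* Case (a) already has constant $g$. For the other cases we modify Lemma 8. By Lemma 5(ii) and the Hahn–Banach theorem, the functional $P\mapsto P'(0)$ on polynomials of degree at most $m$ is represented by a signed measure on $[0,\Delta]$ of total variation at most $2m^2/\Delta$. Use its image under $y\mapsto\ln(1+y)$ as $\rho$, and require $|u'|\le c_\star\delta/(mh)$. Then (12) holds and $\|\rho\|\lesssim m/\delta$, so the proofs of Lemma 8(i) and (iii) are unchanged.

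Now all $Z_i^0,Z_i^1$ are nonnegative. With probability $1-o(1)$, no cell has more than $\ln^2n$ nonzero ones. Downward jumps then occur only at right ends of cells and have size at most $3\Delta\ln^2n$. Add to $\gamma$, under every hypothesis, the fixed staircase $S$ that rises by this amount at each such end. The result is nondecreasing.

Take $\theta=(\ln n)^{-6}$. The total rise of $S$ is $O(\nu a\ln^3n)=o(1)$, so Step 4 remains valid with $S$ added. Moreover
$$V_\tau(\gamma+S)\lesssim\nu M\delta^\tau\ln^5n=o(K).$$
By (14), we may take $c'\asymp\theta^{3/2}/\ln n=(\ln n)^{-10}$ in the proof of Theorem 9. $\square$

## 5. Nonlinear Estimator and Optimality

First let $d\ge1$. For $\nu=1,2,4,\dots,\nu_0$ put
$$t_\nu=\ln(e\nu_0/\nu),\qquad H_\nu=\max\{t_\nu^2H'_\nu,H''_\nu\},\qquad\lambda_\nu=\nu^{-1/r}H_\nu^{s-1/r}.$$
By Lemma 4, $H_\nu\le n^{-c}$ for some $c>0$, $\lambda_{2\nu}\asymp\lambda_\nu$ and $\lambda_{\nu_0}\lesssim\nu_0^{-s}$. Cut $[0,1]$ into equal *windows* of length $H\in[H_\nu,2H_\nu]$.

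**Lemma 11.** *For each $A\ge1$ there are a constant $C_3$ and estimators $\hat V_{i,\nu}$, $1\le i\le d$, with the following property. For all $f\in\mathcal F$ and $g\in\mathcal G$, all but at most $2(\nu-1)$ windows $I$ satisfy*
$$P\Big(\max_i\|\hat V_{i,\nu}-u^{(i)}\|_{L^\infty(I)}>C_3\lambda_\nu\Big)\lesssim(\nu/\nu_0)^A.$$

*Proof.* Let $a=a(\nu,H_\nu)$ and $k=k(\nu,H_\nu)$. Since $\sigma'>1$, we have $nH_\nu a^2\ge t_\nu^6$. Put $k''=k(\nu,H''_\nu)$. Then $k''\ge\max\{k,\bar k_\nu\}$, so
$$nH_\nu a^2\ge\frac{k''^3}{\mathcal L_\nu}\ge\frac{k''^3}{\ln(e+k'')}\ge\frac{k^3}{\ln(e+k)}.\tag{15}$$
On each window apply Theorem 6 with
$$M=\lceil B_1(1\vee k)\rceil,\qquad\delta=Ba/M,\qquad t=AC_*t_\nu,$$
and set $\hat V_{i,\nu}=\hat Q^{(i)}$. Here $B_1=\max\{M_0,100^{1/(1-\tau)}\}$ and $B$ is a large constant.

Separating the cases $M\le t^2$ and $M>t^2$ gives
$$\frac{M^3}{\ln(1+M/t)}\lesssim t^6+\frac{M^3}{\ln(e+M)}\lesssim nHa^2 .$$
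So (6) holds for large $B$. As $a\le H^{\sigma'}=o(H)$, we also have $\delta\le h$ and $h\gtrsim(n\ln n)^{-1/3}$.

If $\gamma$ oscillates by more than $c_*\delta$ inside a cell, that cell contributes at least $(c_*\delta)^\tau$ to $V_\tau(\gamma)$. For $B\ge1/c_*$, the number of such cells in $[0,1]$ is at most
$$K(c_*\delta)^{-\tau}\le\nu k^{1-\tau}M^\tau\le\nu M/100 .$$
Thus condition (a) fails on fewer than $\nu$ windows.

By Lemma 3, fewer than $\nu$ windows have $b_I>Ca$. On the others, condition (b) holds with $Q_0=Q_I$ once $c_*B\ge C$. When the estimate of Theorem 6 holds on such a window, Lemma 5(ii) gives
$$\|\hat Q^{(i)}-u^{(i)}\|_{L^\infty(I)}\lesssim aH^{-i}\lesssim\lambda_\nu.\qquad\square$$

We combine the scales pointwise. For each $x$, take the largest $\nu$ such that the intervals
$$[\hat V_{i,\nu'}(x)-C_3\lambda_{\nu'},\ \hat V_{i,\nu'}(x)+C_3\lambda_{\nu'}],\qquad\nu'\le\nu,$$
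have a common point. Let $\hat V_i(x)$ be the midpoint of their intersection, truncated to $[-C_0,C_0]$.

Let $F_\nu(x)$ be the event that the interval of index $\nu$ misses $u^{(i)}(x)$. If none of the intervals up to index $\nu$ misses it, the error is at most $2C_3\lambda_\nu$. By considering the first miss, we get, for every dyadic $\bar\nu\le\nu_0$ and $p<\infty$,
$$|\hat V_i(x)-u^{(i)}(x)|^p\lesssim\lambda_{\bar\nu}^p+1_{F_1(x)}+\sum_{1<\nu\le\bar\nu}\lambda_\nu^p1_{F_\nu(x)}.\tag{16}$$

Finally, choose $\hat f\in\mathcal F$ that minimizes $\sum_{i=1}^d\|\hat V_i-(\ln\hat f)^{(i)}\|_p$ to within $1/n$. Taking the first such element of a countable $C^d$-dense subset makes the choice measurable.

**Theorem 12.** *Let $d\ge1$ and $s>1/r$. For sufficiently large $A$,*
$$\sup_{f\in\mathcal F,\,g\in\mathcal G}E\|\hat f^{(d)}-f^{(d)}\|_p\lesssim\psi_n,$$
*with an additional factor $(\ln n)^{1/p}$ in case (3).*

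*Proof.* Put $\hat u=\ln\hat f$. Both $f$ and $\hat f$ integrate to $1$, so $\hat u-u$ has a zero and $\|\hat u-u\|_\infty\le\|\hat u'-u'\|_1$. Moreover $f^{(d)}$ is $e^u$ times a polynomial in $u',\dots,u^{(d)}$, all of which are bounded. Hence
$$\|\hat f^{(d)}-f^{(d)}\|_p\lesssim\sum_{i=1}^d\|\hat u^{(i)}-u^{(i)}\|_p\le2\sum_{i=1}^d\|\hat V_i-u^{(i)}\|_p+1/n.$$

For $p=\infty$, use the scale $\nu=1$, which has no exceptional windows. Lemma 11 and a union bound give $\|\hat V_i-u^{(i)}\|_\infty\lesssim\lambda_1\asymp(H''_1)^{s'}$ with probability $1-O(1/n)$. Since $\hat V_i$ is bounded, this suffices.

Let $p<\infty$. We have $\lambda_\nu\le(\nu_0/\nu)^C\lambda_{\nu_0}$ with $C$ independent of $A$. For large $A$, Lemma 11 and (16) with $\bar\nu=\nu_0$ give
$$E\|\hat V_i-u^{(i)}\|_p^p\lesssim\nu_0^{-sp}+\sum_\nu\nu H_\nu\lambda_\nu^p=\nu_0^{-sp}+\sum_\nu\big(\nu^{1/p-1/r}H_\nu^{s'}\big)^p.$$
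We estimate the sum for the two entries in the definition of $H_\nu$.

(i) For $t_\nu^2H'_\nu$, the expression in parentheses is $t_\nu^{2s'}(\nu/N)^{\zeta'}N^{-s}$ for some real $\zeta'$. If $\zeta'>0$, the sum is $\lesssim N^{-sp}$. Otherwise it is $\lesssim(\ln n)^C(H'_1)^{s'p}$, which is $\lesssim(H''_1)^{s'p}$ by Lemma 4(i).

(ii) For $H''_\nu$, the expression is
$$\nu^\zeta\big(K^{1+\beta}(n\mathcal L_\nu)^{-\beta}\big)^{\frac{s'}{\sigma'+\beta}},\qquad(\sigma'+\beta)\zeta=\frac{\sigma-1}p-s(1+\beta)-\frac{d-1}r.\tag{17}$$
If $\zeta<0$, the bound $\mathcal L_\nu\gtrsim\ln n/\ln(e\nu)$ shows that the sum is $\lesssim\kappa^{s'p/(\sigma'+\beta)}$.

If $\zeta\ge0$, then $\mathcal L_\nu\ge\mathcal L_{\nu_0}$ and Lemma 4(iii) bound (17) by $C(\nu/\nu_0)^\zeta\nu_0^{-s}$. The sum is then $\lesssim\nu_0^{-sp}$ for $\zeta>0$, and $\lesssim\nu_0^{-sp}\ln n$ for $\zeta=0$. Since $\zeta<0$ whenever $d=1$, the condition $\zeta=0$ is exactly (3).

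Jensen's inequality and (5) complete the proof. $\square$

For the density itself, integrating $\hat V_1$ over $[0,1]$ could accumulate too much error. We use it only on a small set, and use cell counts elsewhere.

**Theorem 13.** *Let $d=0$ and $s>1+1/r$. There is an estimator $\hat f$ with*
$$\sup_{f\in\mathcal F,\,g\in\mathcal G}E\|\hat f-f\|_\infty\lesssim\psi_n.$$

*Proof.* Construct $\hat V_1$ as above for the parameters $(d,s)=(1,\sigma-1)$. Then $H_1=H''_1$. Put $a=H_1^{\sigma'}\asymp\psi_n$ and $k=k(1,H_1)$, so that $nH_1a^2\asymp k^3/\ln n$.

Cut $[0,1]$ into equal cells $J$ of length $h\asymp H_1(\ln n)^2/k$, and let $n_J$ be the number of observations in $J$. Define
$$\|v\|_*=\sup\Big\{\int_U|v|:\ |U|\le4h(2k+1)\Big\}.$$
The sets $U$ have measure $O(H_1\ln^2n)$.

(i) Take a dyadic $\bar\nu\asymp n^\epsilon$, with $\epsilon>0$ so small that $\bar\nu\le\sqrt{\nu_0}$ and that $H_\nu=H_\nu''$ and $\mathcal L_\nu\asymp\ln n$ for $\nu\le\bar\nu$. Then $\lambda_{\bar\nu}\le n^{-c}\lambda_1$ for some $c>0$. For $d=p=1$, the exponent $\zeta$ in (17) is negative. So (16), with large $A$, gives
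$$E\|\hat V_1-u'\|_*\lesssim H_1(\ln n)^2\lambda_{\bar\nu}+n^{-1}+\sum_{\nu\le\bar\nu}\nu H_\nu\lambda_\nu\lesssim a.$$
Since $nh\ge\sqrt n$, Bernstein's inequality gives
$$\frac kh\,E\max_J\Big|\frac{n_J}n-\int_Jf_Y\Big|\lesssim k\sqrt{\frac{\ln n}{nh}}\asymp a.$$
Choose $(\hat f,\hat g)\in\mathcal F\times\mathcal G$, with biased density $\hat f_Y$, to minimize
$$\|\hat V_1-(\ln\hat f)'\|_*+\frac kh\max_J\Big|\frac{n_J}n-\int_J\hat f_Y\Big|$$
to within $a$. As before, separability permits a measurable choice. Put $w=\ln f-\ln\hat f$ and $\Xi=h^{-1}\max_J|\int_J(f_Y-\hat f_Y)|$. The triangle inequality gives
$$E(\|w'\|_*+k\Xi)\lesssim a.\tag{18}$$

(ii) Put $\varepsilon=a/k$, so that $K\varepsilon^{-\tau}=k$. There are at most $k$ points between which $\gamma$ oscillates by at most $\varepsilon$. For $\tau=0$, take its jump points. For $\tau>0$, cut where the cumulative sum of $|z_i|^\tau$ reaches the multiples of $\varepsilon^\tau$, and use $\sum|z_i|\le(\sum|z_i|^\tau)^{1/\tau}$. Do the same for $\ln\hat g$.

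Any interval $[x,y]$ is thereby cut into at most $2k+1$ pieces. On a piece of length at most $4h$, bound the increment of $w$ by $\int|w'|$.

On a longer piece, the mean value theorem gives a constant $C'$, depending on the piece, such that every cell $J$ inside it contains a point $x_J$ with $|w(x_J)-C'|\lesssim\Xi+\varepsilon$. Apply this to the first and last such cells. The increment of $w$ over the piece is at most $C(\Xi+\varepsilon)$ plus the integral of $|w'|$ over its two end segments of length $2h$.

Summing over the pieces gives
$$|w(y)-w(x)|\lesssim\|w'\|_*+k\Xi+a.$$
Since $w$ has a zero, (18) finishes the proof. $\square$

**Corollary 14.** *Under the assumptions of Section 2, $R_n\asymp\psi_n$ except possibly in case (3). In that case $\psi_n\lesssim R_n\lesssim(\ln n)^{1/p}\psi_n$.*

Comparing the exponents in (2) answers the question of the introduction.

**Corollary 15.** *Let $K$ be fixed, $0<\tau<1$, $d\ge1$ and $s>1/r$, and exclude case (3). Then $R_n\asymp n^{-s/(2\sigma+1)}$ if and only if*
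$$\tau\le\tau^*:=\min\Big\{\frac1\sigma,\ \frac{(2\sigma+1)/p-(2d+1)/r}{s'(2\sigma+1)+s(\sigma'-1)}\Big\}.$$

*Remark 16.* The threshold $\tau^*$ is positive exactly when $r>(2d+1)p/(2\sigma+1)$, which is the dense zone of [7]. For example, take $s=d=1$, $r=\infty$ and $p=2$. The known-bias rate $n^{-1/5}$ for $f'$ is attained if and only if $\tau\le5/17$. For $\tau=0$ and $K=n^\eta$, it is attained if and only if $\eta\le1/9$.

*Remark 17.* By Lemma 4(i), the rate for $f$ itself is polynomially slower than $(\ln n/n)^{\sigma'/(2\sigma'+1)}$, for every $p$. Thus the density always suffers from the unknown staircase, although its derivatives need not. For fixed $K$, $d=p=1$ and $\tau>\tau^*$, the minimax $L^1$ rates for $f'$ and for $f$ coincide.

*Remark 18.* The restriction $\tau<1$ is necessary. For small $c>0$, the function $cx$ is a uniform limit of nondecreasing staircases with $V_1\le c$. So for $\tau=1$, the uniform density and the density proportional to $e^{-cx}$ produce arbitrarily close sample laws for every $n$. No uniformly consistent estimator then exists.

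*Remark 19.* Our estimators use $s,r,\tau,K$ and the bounds in Definition 1, and we do not claim that they are computationally efficient. The exact logarithmic factors in case (3) and for nondecreasing $g$ are not determined here.
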